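\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\longthmtitle}[1]{\mbox{} \textit{(#1):}}
\newcommand{\oprocend}{\unskip\hfill$\bullet$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Sharp Conditions for Nesterov Acceleration on Non-Convex Exact Penalty Functions of Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nesterov's method applied to the continuously differentiable exact penalty function of a convex problem with linear equality constraints. The known guarantee for infeasible initial points requires the penalty function to be convex. This restricts the third derivatives of the objective, and it can fail in every neighborhood of the solution. We remove the requirement. For every twice continuously differentiable convex objective, the unmodified algorithm has optimality gap $O(1/k^2)$ and geometrically decaying infeasibility, provided the stepsize and the penalty parameter satisfy one explicit inequality. Divergent instances show that the inequality is sharp when the singular values of the constraint matrix are repeated, and sharp up to a universal factor for every matrix. As a consequence, the worst-case gap under the best tuning is of exact order $\kappa^3LD^2/k^2$. Here $\kappa$ is the condition number of the constraint matrix, $L$ bounds the Hessian of the objective, and $D$ is the initial distance to a solution.
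\end{abstract}

\section{Introduction}
Smooth exact penalty functions make constrained problems accessible to unconstrained algorithms. The resulting iterations correct constraint violations by themselves, which is useful in control and network applications. However, the penalty function of a convex problem need not be convex, so the theory of accelerated gradient methods does not apply to it. This paper determines when acceleration takes place nonetheless.

\emph{Literature review:} The penalty function studied here is due to Fletcher~\cite{Fle}, and its exactness is analyzed in~\cite{DPG}. The work~\cite{EFOS} finds the penalty parameters that make its Hessian positive semi-definite at a solution. For non-convex programs, \cite{GEB} bounds the complexity of reaching approximate critical points and~\cite{CGR} proves local linear convergence. The closest work to ours is by Srivastava and Cort\'es~\cite{SC}, who proposed running Nesterov's method~\cite{Nes} on this function. Their main theorem makes the penalty function convex under a positive definiteness hypothesis involving third derivatives, and deduces the accelerated rate. For general convex objectives, they obtain the rate only from feasible initial points. The related forward-backward envelope is likewise known to be convex when the smooth term is a convex quadratic~\cite{PSB,GF}. Accelerated rates for constrained problems are also available from other dynamics, based on splitting~\cite{OJ}, velocity constraints~\cite{MJ}, or primal-dual updates~\cite{CSR,HHXF}. These do not follow the gradient of an exact penalty function.

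Our analysis borrows the estimates for inexact accelerated methods in~\cite{SLB}, the use of sector bounds and storage functions in~\cite{LRP,HL}, and the notion of complex stability radius~\cite{HP}. The spectral region in which Nesterov's method accelerates a fixed non-symmetric affine map is identified in~\cite{AGQS}. The function $\rho$ below measures the distance to the boundary of its limiting shape, and the disc corresponding to $\rho(2/3)=1/3$ appears in~\cite[Lemmas 3.6 and 3.8]{AGQS}. In our setting, both the matrix and the momentum change at every step.

\emph{Statement of contributions:} We first replace the sufficient condition for convexity in~\cite[Theorem IV.1]{SC} by a necessary and sufficient one, which marks the limit of that approach. Our main result, Theorem~\ref{thm:main}, gives the accelerated rate from an arbitrary initial point without third derivatives, without convexity of the penalty function, and without Lipschitz continuity of its gradient. It also confines the iterates to an explicit ball, so only a local bound on the Hessian of the objective is needed. Theorem~\ref{thm:div} is a converse. It shows in particular that the algorithm can diverge even if the penalty function is exact, its gradient is Lipschitz, and the stepsize obeys the usual rule. Finally, we determine the order of the largest usable penalty parameter and stepsize, and of the resulting worst-case rate.

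\section{Preliminaries}\label{sec:prelim}
This section gathers two tools used in the proofs.\footnote{We write $\|\cdot\|$ for the Euclidean and the induced norms, $\ball(x,R)$ for the closed ball with center $x$ and radius $R$, and $A^\dagger$ and $\mathcal N(A)$ for the pseudoinverse and the nullspace of $A$. A constant is \emph{universal} if it depends on no data.}

\emph{Nesterov's Method with Gradient Errors:} Let $a_{-1}=0$ and $a_{k}=(1+\sqrt{1+4a_{k-1}^2})/2$. Then $a_0=1$, $a_k^2-a_k=a_{k-1}^2$, and $(k+1)/2\le a_{k-1}\le k$ for $k\ge1$. Set $\beta_k=(a_{k-1}-1)/a_k$ for $k\geq1$. Nesterov's method on a function $\phi$, with stepsize $\alpha>0$ and errors $h_k$, is
\begin{equation}\label{eq:alg}
x_{k+1}=y_k-\alpha(\nabla\phi(y_k)+h_k),\qquad y_{k+1}=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k),\qquad y_0=x_0 .
\end{equation}
The points $v_k=a_ky_k-(a_k-1)x_k$ satisfy $v_0=x_0$ and
\begin{equation}\label{eq:v}
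v_{k+1}=a_kx_{k+1}-(a_k-1)x_k=v_k-\alpha a_k(\nabla\phi(y_k)+h_k).
\end{equation}
In particular, $x_k$ and $y_k$ are convex combinations of $v_0,\dots,v_k$. The next result is a one-step form of the estimate in~\cite[Proposition 2]{SLB}.

\begin{lemma}\longthmtitle{Effect of gradient errors}\label{le:inexact}
Let $\phi$ be convex and differentiable with minimizer $x^*$, and let $E_k=2\alpha a_{k-1}^2(\phi(x_k)-\phi(x^*))+\|v_k-x^*\|^2$. If $\nabla\phi$ is $1/\alpha$-Lipschitz on the segment $[y_k,x_{k+1}]$, then $\sqrt{E_{k+1}}\le\sqrt{E_k}+2\alpha a_k\|h_k\|$.
\end{lemma}
\begin{IEEEproof}
The descent lemma and convexity give, for every $z$,
\[
2\alpha(\phi(x_{k+1})-\phi(z))\le\|y_k-z\|^2-\|x_{k+1}-z\|^2-2\alpha h_k^\top(x_{k+1}-z).
\]
Take $z=(1-1/a_k)x_k+x^*/a_k$, so that $a_k(y_k-z)=v_k-x^*$ and $a_k(x_{k+1}-z)=v_{k+1}-x^*$. Multiplying by $a_k^2$ and bounding $\phi(z)$ by convexity yields $E_{k+1}\le E_k+2\alpha a_k\|h_k\|\sqrt{E_{k+1}}$, which implies the claim.
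\end{IEEEproof}

Suppose now that $\phi$ is $s$-strongly convex with $1/\alpha$-Lipschitz gradient, $\theta=\sqrt{\alpha s}<1$, and every $\beta_k$ is replaced by $(1-\theta)/(1+\theta)$. Then \cite[Proposition 4]{SLB} states that
\begin{equation}\label{eq:slb}
\phi(x_k)-\phi(x^*)\le(1-\theta)^k\Big(\sqrt{2(\phi(x_0)-\phi(x^*))}+\sqrt{2/s}\,\sum_{j=1}^k(1-\theta)^{-j/2}\|h_{j-1}\|\Big)^2 .
\end{equation}

\emph{Linear Recurrences:} Consider $u_{k+1}=b_ku_k-c_ku_{k-1}$ with complex coefficients such that $b_k\to b$, $c_k\to c$, and $c_k\ne0$ for all $k$. Suppose the roots $\zeta,\zeta'$ of $X^2-bX+c$ satisfy $|\zeta|>|\zeta'|$. By Perron's theorem~\cite[Section 8.2]{Ela}, there is a basis of two solutions whose ratios $u_{k+1}/u_k$ tend to $\zeta$ and $\zeta'$. Hence $u_{k+1}/u_k\to\zeta$ for every solution outside a one-dimensional subspace.

\section{Problem Statement}\label{sec:problem}
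Let $f:\real^n\to\real$ be convex and twice continuously differentiable, and let $A\in\real^{p\times n}$ have rank $p<n$. We assume that the problem
\[
\min_{x\in\real^n} f(x)\quad\text{s.t.}\quad Ax=b
\]
has a solution $x^*$, with value $f^*$. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $AA^\top$ and let $\kappa=\sqrt{\lambda_p/\lambda_1}$. Define
\[
Q=A^\dagger A,\qquad P=I-Q,\qquad u(x)=A^\dagger(Ax-b),\qquad \Pi x=x-u(x).
\]
Thus $\Pi$ is the orthogonal projection onto the feasible set $\F$. For $\epsilon>0$, the penalty function and its gradient are
\begin{subequations}
\begin{align}
f^\epsilon(x)&=f(x)-\nabla f(x)^\top u(x)+\tfrac1\epsilon\|Ax-b\|^2,\label{eq:pen}\\
\nabla f^\epsilon(x)&=P\nabla f(x)+(M-\nabla^2f(x))u(x),\qquad M=\tfrac2\epsilon A^\top A.\label{eq:grad}
\end{align}
\end{subequations}
By the \emph{penalty algorithm} we mean~\eqref{eq:alg} with $\phi=f^\epsilon$ and $h_k=0$. This is the algorithm of~\cite{SC}. Given a bound $L>0$ on $\nabla^2f$, we seek the pairs $(\epsilon,\alpha)$ for which it converges at the accelerated rate, whatever $f$ and $x_0$ are.

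\begin{lemma}\longthmtitle{Comparison with the projected point}\label{le:compare}
If $\nabla^2f\preceq LI$ on the segment $[\Pi x,x]$, then
\[
-\tfrac L2\|u(x)\|^2\le f^\epsilon(x)-f(\Pi x)-\tfrac1\epsilon\|Ax-b\|^2\le0,\qquad
\|P\nabla f^\epsilon(x)-P\nabla f(\Pi x)\|\le L\|u(x)\|.
\]
In particular, $f^\epsilon(x)\ge f(\Pi x)$ if $\epsilon\le2\lambda_1/L$.
\end{lemma}
\begin{IEEEproof}
The first two terms of~\eqref{eq:pen} are the linearization of $f$ at $x$ evaluated at $\Pi x$, which gives the bounds on $f^\epsilon$. The difference of gradients equals $P(\bar H-\nabla^2f(x))u(x)$, where $\bar H$ is the mean of $\nabla^2f$ on the segment, and both matrices lie between $0$ and $LI$. The last claim follows from $\|Ax-b\|^2\ge\lambda_1\|u(x)\|^2$.
\end{IEEEproof}

\section{Acceleration without Convexity of the Penalty Function}\label{sec:main}
We first determine how far an argument based on convexity can go. If $f$ is three times differentiable, write $H=\nabla^2f(x)$ and $W=\nabla^3f(x)[u(x)]$. Differentiating~\eqref{eq:grad} gives
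\begin{equation}\label{eq:hess}
\nabla^2f^\epsilon(x)=PHP+(M-QHQ)-W .
\end{equation}
The hypothesis of~\cite[Theorem IV.1]{SC} is that $H-W\succ0$ throughout the domain. The exact condition is as follows. At a solution, it reduces to the threshold in~\cite[Theorem 6]{EFOS}.

\begin{proposition}\longthmtitle{Exact condition for convexity}\label{prop:convex}
Let the columns of $Z$ be an orthonormal basis of $\mathcal N(A)$, and let $G=Z^\top(H-W)Z$ and $B=Z^\top WA^\dagger$. Then $\nabla^2f^\epsilon(x)\succeq0$ if and only if $G\succeq0$, the range of $B$ is contained in that of $G$, and
\[
2/\epsilon\ge\lambda_{\max}\big(A^{\dagger\top}(H+W)A^\dagger+B^\top G^\dagger B\big).
\]
\end{proposition}
\begin{IEEEproof}
Congruence with the invertible matrix $[Z\;\;A^\dagger]$ turns~\eqref{eq:hess} into a block matrix with diagonal blocks $G$ and $\frac2\epsilon I-A^{\dagger\top}(H+W)A^\dagger$ and off-diagonal block $-B$. The claim is the Schur complement criterion for this matrix.
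\end{IEEEproof}

\begin{example}\longthmtitle{Non-convexity near the solution}\label{ex:quartic}
Take $f(x)=x_1^4+x_2^4$ with the constraint $x_1+x_2=0$, as in~\cite[Example 1]{SC}. Here $G=-12x_1x_2$. Thus no value of $\epsilon$ makes $f^\epsilon$ convex on any neighborhood of the solution.\oprocend
\end{example}

We therefore use a different property. By~\eqref{eq:grad}, the infeasibility of the iterates obeys a linear recurrence in which $f$ enters only through a bounded matrix. By Lemma~\ref{le:compare}, their projections follow Nesterov's method on the convex function $f|_{\F}$, with errors proportional to the infeasibility.

\subsection{Sufficient Conditions for Accelerated Convergence}
The relevant normalized parameters are
\[
r=\frac{\alpha L}2,\qquad \delta_i=\frac{2\alpha\lambda_i}\epsilon-r,\quad i\in\{1,\dots,p\}.
\]
Our condition compares $r$ with $\rho_*=\min_i\rho(\delta_i)$, where
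\[
\rho(\delta)=\begin{cases}
\Big(\dfrac{2\delta^3}{1+2\delta+\sqrt{(1+3\delta)/(1-\delta)}}\Big)^{1/2},&0<\delta\le 20/21,\\[2mm]
4/3-\delta,&20/21<\delta<4/3,\\
0,&\text{otherwise.}\end{cases}
\]
The following parametrization is convenient. On the first branch, let $t\in(0,4]$ solve $1+t+t^2=1/(1-\delta)$, and set $\tau=t(1-\delta)$. On the second, set $t=4$ and $\tau=(4/3-\delta)/2$. On both, set $\nu=t\tau$ and $\sigma=\nu+\tau$. Substitution shows that $\rho^2=\nu\tau$ on both branches, and that on the first one
\[
\sigma=\delta,\qquad\rho^2=\delta^2-\nu=\frac{\delta^3}{1+t+\delta},\qquad 4-3\delta-3\rho=(1-\delta)(\sqrt t-2)^2(t+\sqrt t+1).
\]
Consequently, for $\delta\in(0,4/3)$,
\begin{subequations}
\begin{gather}
2\rho\le\sigma\le\min\{\delta,5\tau,20/21\},\qquad\delta\le t,\label{eq:facts1}\\
\rho\le\min\{\delta^{3/2},4/3-\delta\},\qquad\rho^2\ge\tfrac38\delta^3\ \text{ if }\delta\le\tfrac23,\qquad\lim_{\delta\downarrow0}\rho/\delta^{3/2}=1.\label{eq:facts2}
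\end{gather}
\end{subequations}
For these functions, a subscript $i$ denotes the value at $\delta_i$, and a subscript $*$ denotes the minimum over $i$.

\begin{theorem}\longthmtitle{Accelerated convergence for every convex objective}\label{thm:main}
Assume $r<\rho_*$, and let
\[
m=1-\frac{r^2}{\rho_*^2},\qquad K=\frac{23\,r}{m\sqrt{\sigma_*\nu_*}} .
\]
Let $x_0\in\real^n$ and $D=\|x_0-x^*\|$, and suppose $\nabla^2f\preceq LI$ on $\ball(x^*,2(1+K)D)$. Then the iterates of the penalty algorithm stay in $\ball(x^*,(1+K)D)$ and, for all $k\ge1$,
\begin{subequations}
\begin{gather}
0\le f(\Pi x_k)-f^*\le f^\epsilon(x_k)-f^*\le\frac{3(1+K)^2D^2}{\alpha(k+1)^2},\label{eq:rate}\\
\|u(x_k)\|\le\frac{2\|u(x_0)\|}{\sqrt{\nu_*}\,(k+1)}\Big(1-\frac{m\sigma_*}8\Big)^{k/2}.\label{eq:feas}
\end{gather}
\end{subequations}
If $r=\rho_*$ and $\nabla^2f\preceq LI$ on $\real^n$, then~\eqref{eq:feas} still holds, with $m=0$.
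\end{theorem}

The proof rests on a storage function that tolerates perturbations of size exactly $\rho$ and has no cross term. The absence of a cross term is what lets us handle the varying momentum without loss.

\begin{lemma}\longthmtitle{Dissipation inequality}\label{le:diss}
Let $\delta\in(0,4/3)$ and $V(\xi,\eta)=\xi^2/\tau+\eta^2/\nu$. Given $\xi,\eta,e\in\real$, set $\omega=\xi+\eta$, $g=\delta\omega-e$, and $d=(\xi-g/t)/\sqrt\tau$. Then
\begin{subequations}\label{eq:diss}
\begin{align}
V(\omega-g,\eta-g)&\le V(\xi,\eta)+e^2/\rho^2-\omega^2-d^2,\label{eq:diss-a}\\
\sigma V(\xi,\eta)&\le4(\omega^2+d^2+e^2/\rho^2).\label{eq:diss-b}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
Since $\rho^2V(\xi,\eta)=\nu\xi^2+\tau\eta^2$ and $\rho^2d^2=\nu(\xi-g/t)^2$, expanding gives
\[
\rho^2\big(V(\omega-g,\eta-g)-V(\xi,\eta)+d^2\big)=\nu\omega^2-2\sigma\omega g+(\sigma+\tau/t)g^2 .
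\]
On the first branch, $\nu=\delta^2-\rho^2$, $\sigma=\delta$, and $\sigma+\tau/t=1$, so the right side equals $e^2-\rho^2\omega^2$. On the second, $\nu=2\rho$, $\tau=\rho/2$, and $\delta=4/3-\rho$, so it equals
\[
e^2-\rho^2\omega^2-(1-21\rho/8)(g-4\omega/3)^2,
\]
where $\rho\le8/21$. This proves~\eqref{eq:diss-a}.

Next, write $\xi=\frac\delta t\omega+\sqrt\tau\,d-\frac\tau{\sqrt t}\,\frac e\rho$ and $\eta=\omega-\xi$. We have $\sigma V=(1+t)(\xi^2+\eta^2/t)$. By the Cauchy--Schwarz inequality, \eqref{eq:diss-b} holds with $4$ replaced by
\[
(1+t)\Big[\frac{\delta^2}{t^2}+\frac1t\Big(1-\frac\delta t\Big)^2+\Big(1+\frac1t\Big)\Big(\tau+\frac{\tau^2}t\Big)\Big].
\]
On the first branch, this equals $(3+8t+8t^2+5t^3+2t^4)/(1+t+t^2)^2$, which is at most $4$ by comparison of coefficients. On the second, $\tau<1/5$, so it is at most $5[\frac19+\frac14+\frac54(\frac15+\frac1{100})]<4$.
\end{IEEEproof}

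We use the lemma in vector form. Take coordinates on the range of $A^\top$ in an orthonormal eigenbasis of $A^\top A$, and let $\V(\xi,\eta)=\sum_i(\xi_i^2/\tau_i+\eta_i^2/\nu_i)$. Suppose that $r\le\rho_*$ and
\begin{equation}\label{eq:setting}
\omega=\xi+\eta,\qquad g=\alpha(M-QH)\omega,\qquad0\preceq H\preceq LI .
\end{equation}
Then $g_i=\delta_i\omega_i-e_i$, where $e=\alpha Q(H-\frac L2I)\omega$ satisfies $\|e\|\le r\|\omega\|$. Hence $\sum_ie_i^2/\rho_i^2\le(1-m)\|\omega\|^2$. Summing~\eqref{eq:diss} over $i$, and writing $N^2=\|\omega\|^2+\|d\|^2$, we obtain
\begin{equation}\label{eq:vector}
\V(\omega-g,\eta-g)\le\V(\xi,\eta)-mN^2,\qquad\sigma_*\V(\xi,\eta)\le8N^2 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
In Steps 1--4 we assume $\nabla^2f\preceq LI$ everywhere. Step 5 removes this assumption. Write $u_0=u(x_0)$ and $K_0=K/23$. By~\eqref{eq:facts1}, $\alpha L=2r<1$ and $2r\le\delta_i\le t_i$. Therefore
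\begin{equation}\label{eq:range}
\tfrac32\alpha L\le2\alpha\lambda_i/\epsilon=\delta_i+r\le\tfrac32t_i .
\end{equation}

\emph{Step 1: Infeasibility.} Let $\omega_k=a_ku(y_k)$, $\xi_k=(a_k-1)u(x_k)$, $\eta_k=u(v_k)$, and $g_k=\alpha a_kQ\nabla f^\epsilon(y_k)$. The map $u$ is affine with linear part $Q$. By~\eqref{eq:grad}, these vectors satisfy~\eqref{eq:setting} with $H=\nabla^2f(y_k)$. By~\eqref{eq:alg} and~\eqref{eq:v},
\[
a_ku(x_{k+1})=\omega_k-g_k,\qquad\eta_{k+1}=\eta_k-g_k .
\]
Let $J_k=\V(a_{k-1}u(x_k),\eta_k)$ and $J_k'=\V(\xi_k,\eta_k)$. Since $0\le a_k-1\le a_{k-1}$, we have $J_k'\le J_k$. Also $J_0\le\|u_0\|^2/\nu_*$. From~\eqref{eq:vector},
\[
J_{k+1}\le J_k'-mN_k^2\le(1-m\sigma_*/8)J_k .
\]
As $\tau_i\le1$, this proves~\eqref{eq:feas}, including the case $m=0$. From now on, $m>0$. If $J_k'>0$, then~\eqref{eq:vector} also gives
\[
\sqrt{J_k}-\sqrt{J_{k+1}}\ge\frac{J_k'-J_{k+1}}{2\sqrt{J_k'}}\ge m\sqrt{\frac{\sigma_*}{32}}\,N_k\ge m\sqrt{\frac{\sigma_*}{32}}\,\|\omega_k\| .
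\]
If $J_k'=0$, then $\omega_k=0$ and the inequality between the outer terms is trivial. Telescoping, we get
\begin{equation}\label{eq:sums}
\sum_{j<k}\|\omega_j\|\le\frac{\sqrt{32}\,\|u_0\|}{m\sqrt{\sigma_*\nu_*}},\qquad\sum_{j<k}\|\omega_j\|^2\le\frac{\|u_0\|^2}{m\nu_*}.
\end{equation}

\emph{Step 2: The penalty term.} Let $F_k=a_{k-1}^2\sum_it_i\,u(x_k)_i^2+\|\eta_k\|^2$, so that $F_0=\|u_0\|^2$. Multiply~\eqref{eq:diss-a} for coordinate $i$ by $\nu_i$ and sum over $i$. Using $a_k-1\le a_{k-1}$ and $\nu_i/\rho_i^2=1/\tau_i\le5/\sigma_*$, we get $F_{k+1}\le F_k+5r^2\|\omega_k\|^2/\sigma_*$. Then~\eqref{eq:sums} and~\eqref{eq:range} yield, respectively,
\begin{equation}\label{eq:F}
F_k\le(1+5K_0^2)\|u_0\|^2,\qquad\frac{2\alpha a_{k-1}^2}\epsilon\|Ax_k-b\|^2\le\frac32F_k .
\end{equation}

\emph{Step 3: The projected iterates.} The points $\Pi x_k,\Pi y_k$ satisfy~\eqref{eq:alg} on the affine space $\F$, with $\phi=f|_\F$ and $h_k=P\nabla f^\epsilon(y_k)-P\nabla f(\Pi y_k)$. By Lemma~\ref{le:compare}, $\alpha a_k\|h_k\|\le2r\|\omega_k\|$. Let
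\[
E_k=2\alpha a_{k-1}^2(f(\Pi x_k)-f^*)+\|\Pi v_k-x^*\|^2 .
\]
Lemma~\ref{le:inexact} and~\eqref{eq:sums} give $\sqrt{E_k}\le\|\Pi x_0-x^*\|+\sqrt{512}\,K_0\|u_0\|$.

\emph{Step 4: The rate.} Since $D^2=\|\Pi x_0-x^*\|^2+\|u_0\|^2$ and $517<23^2$,
\begin{equation}\label{eq:ball}
\|v_k-x^*\|^2\le E_k+F_k\le\big(1+2\sqrt{512}\,K_0+517K_0^2\big)D^2\le(1+K)^2D^2 .
\end{equation}
By~\eqref{eq:range}, $\epsilon<2\lambda_1/L$, so Lemma~\ref{le:compare} gives the lower bounds in~\eqref{eq:rate}. The same lemma and~\eqref{eq:F} give $2\alpha a_{k-1}^2(f^\epsilon(x_k)-f^*)\le E_k+\frac32F_k$. The upper bound in~\eqref{eq:rate} now follows from~\eqref{eq:ball}.

\emph{Step 5: Localization.} Let $\mathcal B=\ball(x^*,(1+K)D)$, which contains $v_0$. Suppose the estimates above hold up to index $k$. Then $v_0,\dots,v_k\in\mathcal B$, so $x_k$, $y_k$, and their projections lie in $\mathcal B$. The bounds on $J_{k+1}$, $F_{k+1}$, and $E_{k+1}$ use the Hessian bound only on $[\Pi y_k,y_k]\subset\mathcal B$ and on $[\Pi y_k,\Pi x_{k+1}]$. Since $P\nabla f(x^*)=0$,
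\[
\Pi x_{k+1}-x^*=(I-\alpha P\bar HP)(\Pi y_k-x^*)-\alpha h_k,
\]
where $\bar H$ is the mean of $\nabla^2f$ on $[x^*,\Pi y_k]\subset\mathcal B$. As $\alpha L\le1$, the norm of this vector is at most $\|\Pi y_k-x^*\|+\|u(y_k)\|\le2(1+K)D$. The Hessian bound is thus available on both segments, and~\eqref{eq:ball} holds at index $k+1$. In particular $x_{k+1}\in\mathcal B$, so Lemma~\ref{le:compare} applies at $x_{k+1}$. This completes the induction.
\end{IEEEproof}

The same condition on the parameters gives an accelerated linear rate when $f$ is strongly convex on the feasible set. The exponent has a factor $1/3$ that is absent from~\cite[Corollary IV.2]{SC}, but nothing is assumed about $W$.

\begin{corollary}\longthmtitle{Strongly convex objectives}
Assume that $r\le\rho_*$, that $\nabla^2f\preceq LI$ on $\real^n$, and that $f|_\F$ is $s$-strongly convex. Let $\theta=\sqrt{\alpha s}$. Then the penalty algorithm with constant momentum $\beta=(1-\theta)/(1+\theta)$ satisfies $0\le f^\epsilon(x_k)-f^*\le C(1-\theta/3)^k$, where $C$ is independent of $k$.
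\end{corollary}
\begin{IEEEproof}
Let $u_k=u(x_k)$, $u_{-1}=u_0$, $J_k=\V(u_k,u_k-u_{k-1})$, and $\tilde J_k=\V(u_k,u_k-\beta u_{k-1})$. Apply~\eqref{eq:vector} to $\omega=u(y_k)$ twice, first with $\xi=u_k$ and then with $\xi=\beta u_k$. Adding the results,
\[
J_{k+1}+\tilde J_{k+1}\le\V(u_k,\beta(u_k-u_{k-1}))+\V(\beta u_k,u_k-\beta u_{k-1})=J_k+\tilde J_k-\frac{4\theta}{(1+\theta)^2}J_k .
\]
We have $u_k-\beta u_{k-1}=(1-\beta)u_k+\beta(u_k-u_{k-1})$ and $t_i\ge\alpha L\ge\theta^2$. The Cauchy--Schwarz inequality in each coordinate gives
\[
J_k+\tilde J_k\le\big(2+\beta^2+(1-\beta)^2/\theta^2\big)J_k\le12J_k/(1+\theta)^2 .
\]
Hence $J_k+\tilde J_k$ contracts by the factor $1-\theta/3$, and $\|u_k\|^2=O((1-\theta/3)^k)$. The result follows from Lemma~\ref{le:compare} and from~\eqref{eq:slb} applied to the projected iterates.
\end{IEEEproof}

\subsection{Necessary Conditions for Convergence}
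Fix $A$, $b$, $L$, $\epsilon$, and $\alpha$. A \emph{divergent instance} consists of a strongly convex $C^\infty$ function $f$ with $\nabla^2f\preceq LI$ on $\real^n$, and a point $x_0$, for which the penalty algorithm satisfies $\limsup_k\|Ax_k-b\|^{1/k}>1$.

\begin{theorem}\longthmtitle{Sharpness of the condition}\label{thm:div}
There is a universal constant $C_0$ such that the following hold for each $i$.
\begin{enumerate}[(i)]
\item If $\lambda_i$ is a repeated eigenvalue and $r>\rho(\delta_i)$, there is a divergent instance.
\item If $r>\min\{C_0\rho(\delta_i),\,4/3-\delta_i\}$, there is a divergent instance, whatever the multiplicity of $\lambda_i$.
\item If $\lambda_i$ is repeated, $r>C_0\rho(\delta_i)$, $0<\delta_i\le1/C_0$, and $\alpha\max\{L,2\lambda_p/\epsilon\}\le2/3$, there is a divergent instance for which $\nabla f^\epsilon$ is $1/\alpha$-Lipschitz on $\real^n$.
\end{enumerate}
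\end{theorem}

All eigenvalues are repeated when $A=A_0\otimes I_d$ with $d\ge2$, the usual form of network constraints on vector-valued variables. For such matrices, Theorems~\ref{thm:main} and~\ref{thm:div} show that $Ax_k\to b$ for all $x_0$ and all convex $f$ with $\nabla^2f\preceq LI$ \emph{if and only if} $r\le\rho_*$.

For the proof, write $\delta=\delta_i$. An \emph{orbit of size $r'$} consists of sequences in the $\lambda_i$-eigenspace of $A^\top A$ such that
\[
w_0=u_0,\qquad u_{k+1}=(1-\delta)w_k+e_k,\qquad w_{k+1}=u_{k+1}+\beta_{k+1}(u_{k+1}-u_k),\qquad\|e_k\|\le r'\|w_k\| .
\]
We first show that a growing orbit is produced by a single objective function.

\begin{lemma}\longthmtitle{Realization of orbits}\label{le:realize}
Consider an orbit of size $r'<r$, and let $\I=\{k: e_k\ne0\}$. Assume either that $\|w_k\|\to\infty$, or that $r<1$ and $\|w_k\|\to\infty$ along $\I$. Then there are a strongly convex $C^\infty$ function $f$ with $\nabla^2f\preceq LI$ and a point $x_0$ such that $u(x_k)=u_k$ for all $k$.
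\end{lemma}
\begin{IEEEproof}
Translate so that $b=0$, and fix $0\ne z\in\mathcal N(A)$. Let $c_k$ be the $y$-iterates of~\eqref{eq:alg}, without errors, for the scalar function $\ell x^2/2$ started at $1$. Each $c_k$ is a polynomial of degree exactly $k$ in $\ell$. We can therefore choose $\ell$, arbitrarily close to $L/2$, so that the $c_k$ are nonzero and pairwise distinct. If $r<1$, we also require $\alpha\ell<1$. Then $c_k\to0$ by Lemma~\ref{le:inexact}, and so $\inf_{j\ne k}|c_j-c_k|>0$ for each $k$.

Set $y_k=c_kz+w_k$. Under either assumption, $\inf_{j\ne k}\|y_j-y_k\|>0$ for each $k$. Let $R_k$ be the smaller of $1$ and a third of this infimum. The balls $\ball(y_k,R_k)$ are pairwise disjoint, and those with $k\in\I$ form a locally finite family. These are the only properties of the radii that we use.

For $k\in\I$, a multiple of a reflection (or of the identity) gives a symmetric matrix $S_k$ with $\alpha S_kw_k=e_k$ and $\|S_k\|\le r'/\alpha$. Set $S_k=0$ for $k\notin\I$. Fix a smooth $\chi:\real\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $T\ge1$, let $\psi(x)=\chi(T^{-1}\log\|x\|)$ with $\psi(0)=1$. Then $\|x\|\|\nabla\psi(x)\|+\|x\|^2\|\nabla^2\psi(x)\|=O(1/T)$. Define
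\[
f(x)=\frac\ell2\|Px\|^2+\frac L4\|Qx\|^2+\frac12\sum_{k\in\I}\psi\Big(\frac{x-y_k}{R_k}\Big)(x-y_k)^\top S_k(x-y_k).
\]
This function is $C^\infty$, and the product rule gives
\begin{equation}\label{eq:bump}
\|\nabla^2f(x)-\tfrac L2I\|\le|\ell-L/2|+(1+O(1/T))\,r'/\alpha .
\end{equation}
Since $r'/\alpha<L/2$, the right side is less than $L/2$ for large $T$ and $\ell$ near $L/2$. Thus $f$ is strongly convex and $\nabla^2f\preceq LI$. At $y_k$, the last term of $f$ has gradient $0$ and Hessian $S_k$. By~\eqref{eq:grad},
\[
\alpha\nabla f^\epsilon(y_k)=\alpha\ell c_kz+\delta w_k-e_k .
\]
By induction, the penalty algorithm started at $x_0=y_0$ generates the points $y_k$ and satisfies $u(x_k)=u_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:div}]
All constants implied by $O(\cdot)$ in this proof are universal. Let $q=1-\delta$ and $\Lambda(\zeta)=\zeta^2/(2\zeta-1)$. If $\lambda_i$ is repeated, identify a plane in its eigenspace with $\mathbb C$.

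We claim that if $|\zeta|>1$ and $r'>|\Lambda(\zeta)-q|$, then there is an orbit of size $r'$ in $\mathbb C$ for which $u_{k+1}/u_k$ and $w_{k+1}/w_k$ tend to $\zeta$. Moreover, it can be taken real if $\zeta$ is real. To see this, write $\Lambda=\Lambda(\zeta)$ and set $u_0=1$, $u_{k+1}=\Lambda w_k$ for $k\ne1$, and $u_2=\Lambda'w_1$ with $|\Lambda'-q|\le r'$. For $k\ge2$,
\[
u_{k+1}=\Lambda(1+\beta_k)u_k-\Lambda\beta_ku_{k-1},\qquad0\ne\beta_k\to1 .
\]
The limiting characteristic roots are $\zeta$ and $\zeta/(2\zeta-1)$, and the second has modulus less than $1$. Since $\beta_1=0$, we have $(u_1,u_2)=\Lambda\cdot(1,\Lambda')$. By Perron's theorem, all but at most one value of $\Lambda'$ give the claimed ratios.

For real $\zeta$ with $|\zeta|>1$, the values $\Lambda(\zeta)$ cover $\real\setminus[-1/3,1]$. By the claim and Lemma~\ref{le:realize}, a divergent instance exists, for any multiplicity, whenever
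\begin{equation}\label{eq:realcase}
r>\min\{\delta,4/3-\delta\}.
\end{equation}

\emph{Case (i).} By~\eqref{eq:realcase}, we may assume $0<\delta<20/21$. On the circle $|\zeta|=1$, the number $S=|2\zeta-1|^2=5-4\operatorname{Re}\zeta$ ranges over $[1,9]$, and
\[
|\Lambda(\zeta)-q|^2=\frac{|\zeta-2q+q\bar\zeta|^2}S=\frac{qS}4+\frac{4-3q}{4S}+q^2-\frac{3q}2 .
\]
Choose $\zeta$ with $S=1+2t$. Since $q=1/(1+t+t^2)$, we have $4-3q=qS^2$, and the right side equals $q(t+q-1)=q^2t^3=\rho^2<r^2$. Move $\zeta$ slightly outside the circle, and apply the claim and Lemma~\ref{le:realize}.

\emph{Case (ii).} Let $\bar\delta\le2/3$ be a small universal constant, fixed below. The ratio $\min\{\delta,4/3-\delta\}/\rho(\delta)$ is bounded on $[\bar\delta,4/3)$. Take $C_0\ge4$ larger than this bound. By~\eqref{eq:realcase} and~\eqref{eq:facts2}, it remains to treat $0<\delta<\bar\delta$ and $2\theta^3<r\le\delta$, where $\theta=\sqrt\delta$.

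We construct a real orbit of size $2\theta^3$. Let $X_k=u_k$ and $Y_k=(u_k-u_{k-1})/\theta$, and let $(\Omega_k,\varphi_k)$ be the polar coordinates of $(X_k,Y_k)$. Choose $k_0\geq2$ such that $1-\beta_k\le\theta^3$ for $k\ge k_0$. Take $u_0=1$ and $e_k=0$ for $k<k_0$. Then $\Omega_{k_0}>0$, because $u_1\ne0$ and the recurrence is invertible for $k\ge2$. For $k\ge k_0$, take
\[
e_k=2\theta^3|w_k|\operatorname{sgn}Y_k\ \text{ if }|w_k|\ge\theta\Omega_k,\qquad e_k=0\ \text{ otherwise.}
\]
Since $w_k=X_k+\beta_k\theta Y_k$, in both cases $e_k=2\theta^3|X_k|\operatorname{sgn}Y_k+O(\theta^4\Omega_k)$. Therefore
\begin{align*}
Y_{k+1}&=\beta_kY_k-\theta w_k+e_k/\theta=Y_k-\theta X_k-\theta^2Y_k+2\theta^2|X_k|\operatorname{sgn}Y_k+O(\theta^3\Omega_k),\\
X_{k+1}&=X_k+\theta Y_{k+1}=X_k+\theta Y_k-\theta^2X_k+O(\theta^3\Omega_k).
\end{align*}
In polar coordinates, this reads
\[
\log(\Omega_{k+1}^2/\Omega_k^2)=\theta^2(2|\sin2\varphi_k|-1)+O(\theta^3),\qquad\varphi_{k+1}=\varphi_k-\theta+O(\theta^2).
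\]
Over any $\lceil\pi/\theta\rceil$ consecutive steps, the angles are within $O(\theta)$ of an arithmetic progression with difference $-\theta$. The sum of $\theta|\sin2\varphi_k|$ over these steps is thus $\int_0^\pi|\sin2\varphi|\,d\varphi+O(\theta)=2+O(\theta)$. Hence $\log\Omega_k^2$ increases by $(4-\pi)\theta+O(\theta^2)$, which is at least $\theta/2$ if $\bar\delta$ is small. It follows that $\Omega_k$ grows geometrically. So $\limsup_k|u_k|^{1/k}>1$, and $|w_k|\to\infty$ along $\I$. As $r<1$, Lemma~\ref{le:realize} applies.

\emph{Case (iii).} Let $\theta=\sqrt\delta$, which is small if $C_0$ is large, and let $\zeta=\exp(\theta^2+\mathrm i\theta)$. Then
\[
\Lambda(\zeta)=1+(\zeta-1)^2/(2\zeta-1)=q+O(\theta^3).
\]
The claim gives an orbit of size $r'=O(\theta^3)$ with $w_{k+1}/w_k\to\zeta$. We have $|\zeta^j-1|\ge\theta/2$ for all $j\ge1$, as seen from the imaginary part of $\zeta^j$ if $j\theta\le1$ and from its modulus otherwise. Hence there is $k_0$ such that
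\[
|w_j-w_k|\ge\theta|w_k|/3>0\qquad\text{for all }j>k\ge k_0 .
\]
Indeed, geometric growth covers all large values of $j-k$, and convergence of the ratios covers the finitely many others.

We repeat the construction in Lemma~\ref{le:realize} with $T=1$ and $R_k=\theta|w_k|/8$. Note that
\[
R_j+R_k\le\tfrac\theta8\big(|w_j-w_k|+2|w_k|\big).
\]
This is less than $\|y_j-y_k\|$ when $j>k\ge k_0$. The same holds for $k<k_0$ and $j\ne k$ if $\|z\|\inf_{j\ne k}|c_j-c_k|>|w_k|$. Since $r\le1/3$, we can ensure this by taking $\|z\|$ large. The balls are thus disjoint. They are locally finite because $\|x\|\ge7|w_k|/8$ on the $k$th one.

By~\eqref{eq:facts2}, $r'/r=O(1/C_0)$. So the right side of~\eqref{eq:bump} is less than $L/2$ for large $C_0$ and $\ell$ near $L/2$. On the $k$th ball, $k\in\I$, we have $\|\nabla^3f\|=O(r'/(\alpha R_k))$ and $\|u(x)\|\le2|w_k|$. Elsewhere $\nabla^3f=0$. Hence $\alpha\|W\|=O(\theta^2)$, which is at most $1/3$ for large $C_0$. The remaining part of~\eqref{eq:hess} is block diagonal, with norm at most $\max\{L,2\lambda_p/\epsilon\}\le2/(3\alpha)$. Thus $\|\nabla^2f^\epsilon\|\le1/\alpha$ everywhere.
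\end{IEEEproof}

\section{Selection of the Parameters}\label{sec:tuning}
We now express the two theorems in terms of $\epsilon$ and $\alpha$.

\begin{corollary}\longthmtitle{Explicit tuning}\label{co:tuning}
Let $\nabla^2f\preceq LI$ on $\ball(x^*,90D)$, and choose
\[
0<\epsilon\le\frac{\lambda_1}{\kappa L},\qquad\alpha=\frac\epsilon{3\lambda_p}.
\]
Then Theorem~\ref{thm:main} applies with $K\le44$. For the largest such $\epsilon$, we have $f^\epsilon(x_k)-f^*\le C\kappa^3LD^2/(k+1)^2$ with a universal constant $C$.
\end{corollary}
\begin{IEEEproof}
Here $r\le1/(6\kappa^3)$ and $1/(2\kappa^2)\le\delta_i\le2/3$. By~\eqref{eq:facts2}, $\rho_*^2\ge3/(64\kappa^6)$, so $r^2/\rho_*^2\le16/27$. Both $\sigma$ and $\nu$ increase on the first branch, and hence $\sigma_*\nu_*=\sigma_1\nu_1\ge\rho_*^2$. Thus $K\le23\sqrt{16/27}\cdot27/11<44$. The largest $\epsilon$ gives $\alpha=1/(3\kappa^3L)$.
\end{IEEEproof}

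A continuous Hessian is bounded on every ball. The corollary therefore covers every problem in Section~\ref{sec:problem} and every initial point, including Example~\ref{ex:quartic}. The next result shows that its powers of $\kappa$ cannot be improved.

\begin{corollary}\longthmtitle{Optimality of the tuning}
If $(\epsilon,\alpha)$ admits no divergent instance, then
\begin{equation}\label{eq:best}
\epsilon\le C_0\,\epsilon^\star,\quad\alpha\le C_0\,\alpha^\star,\qquad\text{where}\quad\epsilon^\star=\frac8{\sqrt3}\,\frac{\lambda_1}{\kappa L},\quad\alpha^\star=\frac{16}{3\sqrt3}\,\frac1{\kappa^3L}.
\end{equation}
The factor $C_0$ can be dropped if $\lambda_1$ is repeated. In addition:
\begin{enumerate}[(i)]
\item for each $c\in(0,1)$, the pair $(c^2\epsilon^\star,c^3\alpha^\star)$ satisfies $r<\rho_*$ once $\kappa$ is large enough;
\item for any $(\epsilon,\alpha)$, $D>0$, and $k\ge1$ with $\alpha L(k+1)^2\ge2$, some convex $f$ with $\nabla^2f\preceq LI$ and some $x_0$ with $\|x_0-x^*\|=D$ give $f^\epsilon(x_k)-f^*\ge D^2/(16\alpha k^2)$.
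\end{enumerate}
Hence, under the best fixed choice of $(\epsilon,\alpha)$, the worst-case gap is of exact order $\kappa^3LD^2/k^2$ for large $k$.
\end{corollary}
\begin{IEEEproof}
Let $\gamma=2\alpha\lambda_1/\epsilon$. By Theorem~\ref{thm:div}(ii), $\kappa^2\gamma=\delta_p+r\le4/3$ and $r\le C_0\rho(\delta_1)\le C_0\gamma^{3/2}$. Since $\epsilon=4\lambda_1r/(\gamma L)$ and $\alpha=2r/L$, we obtain~\eqref{eq:best}. If $\lambda_1$ is repeated, Theorem~\ref{thm:div}(i) replaces $C_0$ by $1$.

In (i), we have $\gamma=4c/(3\kappa^2)$, $r=(c\gamma)^{3/2}$, and $\delta_i\in[\gamma-r,4c/3]$. The function $\rho$ is continuous and positive on $(0,4/3)$. By~\eqref{eq:facts2}, $\rho_*\ge(1-o(1))\gamma^{3/2}>r$ as $\kappa\to\infty$.

For (ii), take $x^*,x_0\in\F$ at distance $D$ and $f(x)=\frac\ell2\|x-x^*\|^2$, where $\ell=1/(2\alpha a_{k-1}^2)\le L$. The iterates remain feasible, and Lemma~\ref{le:inexact} gives $\|y_j-x^*\|\le D$. By~\eqref{eq:v} and $\sum_{j<k}a_j=a_{k-1}^2$, we have $\|v_j-x_0\|\le D/2$ for $j\le k$. Thus $\|x_k-x^*\|\ge D/2$, and $f^\epsilon(x_k)=f(x_k)\ge\ell D^2/8\ge D^2/(16\alpha k^2)$.

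The last statement combines (ii), \eqref{eq:best}, and Corollary~\ref{co:tuning}.
\end{IEEEproof}

\begin{remark}\longthmtitle{Normalization of the constraints}
Multiplying $A$ and $b$ by $(AA^\top)^{-1/2}$ changes only the last term of~\eqref{eq:pen}, which becomes $\|u(x)\|^2/\epsilon$. This is the scale-invariant form of Fletcher's function used in~\cite{EFOS}. It adds no cost, since~\eqref{eq:grad} already requires $u(x)$. After normalization, $\lambda_1=\kappa=1$. Corollary~\ref{co:tuning} with $\epsilon=1/L$ and $\alpha=1/(3L)$ then gives the rate $O(LD^2/k^2)$ from any initial point. This is the order that Nesterov's method achieves without constraints.\oprocend
\end{remark}

\section{Conclusions}
We have shown that Nesterov's method on Fletcher's penalty function retains its accelerated rate for every twice continuously differentiable convex objective, even where the penalty function is non-convex. The condition $r<\rho_*$ involves only the stepsize, the penalty parameter, a bound on the Hessian, and the singular values of the constraint matrix. Two cases remain open. On the boundary $r=\rho_*$, we have proved a rate for the objective only under strong convexity. For simple singular values, the necessary and the sufficient conditions differ by a universal factor. Extending the analysis to inequality constraints is a natural next step.

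\begin{thebibliography}{99}
\bibitem{Fle} R. Fletcher, ``A class of methods for nonlinear programming with termination and convergence properties,'' in \emph{Integer and Nonlinear Programming}. North-Holland, 1970, pp. 157--173.
\bibitem{DPG} G. Di Pillo and L. Grippo, ``Exact penalty functions in constrained optimization,'' \emph{SIAM J. Control Optim.}, vol. 27, pp. 1333--1360, 1989.
\bibitem{EFOS} R. Estrin, M. P. Friedlander, D. Orban, and M. A. Saunders, ``Implementing a smooth exact penalty function for equality-constrained nonlinear optimization,'' arXiv:1910.04300, 2019.
\bibitem{GEB} F. Goyens, A. Eftekhari, and N. Boumal, ``Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian,'' \emph{J. Optim. Theory Appl.}, 2024.
\bibitem{CGR} F. E. Curtis, L. Guo, and D. P. Robinson, ``A local-linearly convergent algorithm for nonconvex equality-constrained optimization,'' arXiv:2608.12665, 2026.
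\bibitem{SC} P. Srivastava and J. Cort\'es, ``Nesterov acceleration for equality-constrained convex optimization via continuously differentiable penalty functions,'' arXiv:2103.06494, 2021.
\bibitem{Nes} Y. E. Nesterov, ``A method of solving a convex programming problem with convergence rate $O(1/k^2)$,'' \emph{Soviet Math. Dokl.}, vol. 27, pp. 372--376, 1983.
\bibitem{PSB} P. Patrinos, L. Stella, and A. Bemporad, ``Forward-backward truncated Newton methods for convex composite optimization,'' arXiv:1402.6655, 2014.
\bibitem{GF} P. Giselsson and M. F\"alt, ``Envelope functions: unifications and further properties,'' arXiv:1606.01327, 2016.
\bibitem{OJ} I. K. Ozaslan and M. R. Jovanovi\'c, ``Accelerated forward-backward and Douglas-Rachford splitting dynamics,'' arXiv:2407.20620, 2024.
\bibitem{MJ} M. Muehlebach and M. I. Jordan, ``Accelerated first-order optimization under nonlinear constraints,'' arXiv:2302.00316, 2023.
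\bibitem{CSR} L. Condat, A. Sadiev, and P. Richt\'arik, ``A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization,'' arXiv:2604.09245, 2026.
\bibitem{HHXF} X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, ``Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization,'' arXiv:2605.19467, 2026.
\bibitem{SLB} M. Schmidt, N. Le Roux, and F. Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' arXiv:1109.2415, 2011.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, pp. 57--95, 2016.
\bibitem{HL} B. Hu and L. Lessard, ``Dissipativity theory for Nesterov's accelerated method,'' in \emph{Int. Conf. on Machine Learning}, 2017.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, \emph{Mathematical Systems Theory I}. Springer, 2005.
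\bibitem{AGQS} M. Akian, S. Gaubert, Z. Qu, and O. Saadi, ``Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes,'' arXiv:2009.10427, 2020.
\bibitem{Ela} S. Elaydi, \emph{An Introduction to Difference Equations}, 3rd ed. Springer, 2005.
\end{thebibliography}

\end{document}
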